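# A Short Proof of the Oracle Property for Partially Linear Measurement Error Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Liang and Li on the convergence rate and oracle property of penalized least squares in partially linear models with additive measurement error. The setting is theirs: the dimension is fixed, the error covariance is known, and local linear smoothers are used with nonrandom bandwidths of order $n^{-1/5}$. A crude bound on the smoothing weights and an orthogonality calculation show that smoothing changes the sample cross products by only $O_p(n^{-3/5})$. The rest of the proof concerns a penalized quadratic function. No uniform convergence theorem or general theory of semiparametric estimating equations is needed, and the only moments required are second moments of the data and the score. We spell out the nonsingularity and penalty conditions that the original statement leaves implicit, and show by examples that conditions of this kind are needed.

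**Key Words and Phrases:** Correction for attenuation; Local linear regression; Oracle property; Partial residuals; SCAD

**Short title:** Oracle Property with Measurement Error

## 1 Introduction

When covariates are recorded with additive noise, least squares is inconsistent unless the contribution of the noise is subtracted from the sum of squares (Fuller, 1987). Liang and Li (n.d.; see also 2009) combined this correction with partial residuals and nonconvex penalties to select variables in a partially linear model. Their main result, Theorem 1, gives a rate of convergence and an oracle property.

A small example locates the difficulty. Let $\xi_i,\eta_i$ be the errors in two regressions on a scalar covariate, and let $\delta_i,\gamma_i$ be the errors made in estimating the two regression functions at the $i$th design point. The cross product of the residuals is

$$
\sum_i(\xi_i-\delta_i)(\eta_i-\gamma_i)=\sum_i\xi_i\eta_i-\sum_i\eta_i\delta_i-\sum_i\xi_i\gamma_i+\sum_i\delta_i\gamma_i, \tag{1}
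$$

and the last three sums must be $o_p(n^{1/2})$. A uniform rate $o_p(n^{-1/4})$ for the smoothers controls the last sum, but not the other two. For instance, if $\eta_i=\pm1$ and $\delta_i=n^{-1/3}\eta_i$, then $\sum_i\eta_i\delta_i=n^{2/3}$. One must also use the fact that no observation has much influence on a fitted value.

Liang and Li start from the uniform convergence theory of Mack and Silverman (1982). They add two approximation lemmas for the rate, and then verify the assumptions of Newey (1994) for asymptotic normality. Without a penalty, Liang, Härdle, and Carroll (1999) work under fourth moments and conditions on the weights, through a series of lemmas based on Bernstein's inequality. Chen, Syrgkanis, and Austern (2022) give a general route by leave-one-out stability, which must then be checked for the smoother. In a related high-dimensional problem, Li, Jia, and Song (2026) shorten the analysis by replacing the local linear smoother with a leave-one-out kernel estimator.

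We keep the original estimator and observe that very little needs to be known about it. With $\kappa$ of order $n^{1/5}$, each weight is at most $\kappa/n$ and each conditional bias is at most $\kappa/\sqrt n$, with probability tending to one. Both bounds follow from a lower bound on a $2\times2$ matrix. They are wasteful: the first ignores that most weights vanish, and the second is larger than the true order of the bias. Nevertheless they make the last three sums in (1) of order at most $\kappa$, $\kappa$ and $\kappa^2$, and $\kappa^2=o(n^{1/2})$. This one estimate serves for the rate, the sparsity and the limiting distribution.

The ingredients have well-known origins. Expanding partial residuals through the smoother matrix is due to Speckman (1988); Hamilton and Truong (1997) treat local linear smoothers. Separating the diagonal and off-diagonal terms is the usual V-statistic decomposition, used for series estimators by Cattaneo, Jansson, and Newey (2018). Deducing weight bounds from an eigenvalue bound is as in Tsybakov (2009, Section 1.6). The treatment of the penalty follows Fan and Li (2001), together with the device of minimizing on the true support and then checking the other directions (Fan and Lv, 2011). Our contribution is to reduce the theorem to the two crude bounds.

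Section 2 states the theorem and explains how its hypotheses relate to the original ones. Section 3 is a brief discussion. The Appendix contains the regularity conditions and the whole proof.

## 2 Variable selection

### 2.1 Partially linear measurement error models

Let $(W_i,Y_i,Z_i)$, $i=1,\ldots,n$, be independent observations from

$$
Y=\nu(Z)+X^{\mathrm T}\boldsymbol\beta_0+\varepsilon,\qquad W=X+U. \tag{2}
$$

Here $Z$ is scalar and $X$ has fixed dimension $d$. The error $U$ is independent of $(X,Y,Z)$, and has mean zero and a known, possibly singular, covariance matrix $\Sigma_{uu}$.

Let $\widehat m_w$ and $\widehat m_y$ be the local linear estimates, with kernel $K$, of $m_w(z)=E(W|Z=z)$ and $m_y(z)=E(Y|Z=z)$. Put $\widehat W_i=W_i-\widehat m_w(Z_i)$ and $\widehat Y_i=Y_i-\widehat m_y(Z_i)$. For penalty functions $p_{\lambda_j}$, with $\lambda_j$ depending on $n$, the criterion is

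$$
\mathcal L_P(\boldsymbol\beta)=\frac12\sum_{i=1}^n(\widehat Y_i-\widehat W_i^{\mathrm T}\boldsymbol\beta)^2-\frac n2\boldsymbol\beta^{\mathrm T}\Sigma_{uu}\boldsymbol\beta+n\sum_{j=1}^dp_{\lambda_j}(|\beta_j|). \tag{3}
$$

### 2.2 Sampling properties

Order the coordinates so that $\boldsymbol\beta_0=(\boldsymbol\beta_{10}^{\mathrm T},\mathbf 0^{\mathrm T})^{\mathrm T}$, where the $s$ entries of $\boldsymbol\beta_{10}$ are nonzero. Other bold vectors are partitioned in the same way. Define

$$
a_n=\max_{j\le s}|p'_{\lambda_j}(|\beta_{j0}|)|,\qquad b_n=\max_{j\le s}|p''_{\lambda_j}(|\beta_{j0}|)|,
$$

$$
\mathbf b=\{p'_{\lambda_j}(|\beta_{j0}|)\,\mathrm{sgn}(\beta_{j0})\}_{j\le s},\qquad \Sigma_\lambda=\mathrm{diag}\{p''_{\lambda_j}(|\beta_{j0}|)\}_{j\le s}.
$$

Write $\widetilde V=V-E(V|Z)$ for any variable $V$, and $v^{\otimes2}=vv^{\mathrm T}$. The subscript $(1)$ selects the first $s$ coordinates of a random vector. Put

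$$
\Omega=E\widetilde X^{\otimes2},\qquad \Sigma_{X|Z}=E\widetilde X_{(1)}^{\otimes2},\qquad \Sigma_{uu1}=EU_{(1)}^{\otimes2},\qquad \Omega_\lambda=\Omega+\mathrm{diag}(\Sigma_\lambda,0),
$$

and define the score

$$
\psi=\widetilde W(\varepsilon-U^{\mathrm T}\boldsymbol\beta_0)+\Sigma_{uu}\boldsymbol\beta_0 .
$$

A sequence of symmetric matrices is *uniformly positive definite* if its eigenvalues exceed a positive constant for all large $n$. In the usual case $b_n\to0$, this holds for $\Omega_\lambda$ when $\Omega$ is positive definite, and for $\Sigma_{X|Z}+\Sigma_\lambda$ when $\Sigma_{X|Z}$ is positive definite.

**Theorem 1** *Assume conditions (a)–(f) of the Appendix.*

*(A) (**Convergence rate**) If $\Omega_\lambda$ is uniformly positive definite, then with probability tending to one $\mathcal L_P$ has a local minimizer $\widehat{\boldsymbol\beta}$, and $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_p(n^{-1/2}+a_n)$.*

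*(B) (**Oracle property**) Suppose that $\Sigma_{X|Z}+\Sigma_\lambda$ is uniformly positive definite and $a_n=O(n^{-1/2})$. For each $j>s$, suppose that $n^{1/2}\lambda_j\to\infty$ and*

$$
\liminf_{n\to\infty}\ \liminf_{t\to0^+}\ p'_{\lambda_j}(t)/\lambda_j>0. \tag{4}
$$

*Then the conclusion of (A) holds, and the root $n$ consistent local minimizer can be chosen to satisfy*

*(i) (**Sparsity**) $P(\widehat{\boldsymbol\beta}_2=\mathbf 0)\to1$;*

*(ii) (**Asymptotic normality**)*

$$
\sqrt n(\Sigma_{X|Z}+\Sigma_\lambda)\{\widehat{\boldsymbol\beta}_1-\boldsymbol\beta_{10}+(\Sigma_{X|Z}+\Sigma_\lambda)^{-1}\mathbf b\}\xrightarrow{D}N(0,\Gamma),
$$

*where $\Gamma=E\{\widetilde X_{(1)}(\varepsilon-U_{(1)}^{\mathrm T}\boldsymbol\beta_{10})+\varepsilon U_{(1)}+(U_{(1)}^{\otimes2}-\Sigma_{uu1})\boldsymbol\beta_{10}\}^{\otimes2}$.*

*(C) (**All consistent minimizers**) In the setting of (B), suppose further that for each $j>s$ and each $C>0$,*

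$$
\liminf_{n\to\infty}\ \inf_{0<t\le Cn^{-1/2}}\ p'_{\lambda_j}(t)/\lambda_j>0. \tag{5}
$$

*Then every root $n$ consistent sequence of local minimizers satisfies (i) and (ii).*

The SCAD penalty has derivative $\lambda$ on $(0,\lambda]$ and is constant beyond $3.7\lambda$. If all $\lambda_j\to0$ and $n^{1/2}\lambda_j\to\infty$, then eventually $a_n=b_n=0$, and (f), (4) and (5) hold.

### 2.3 Issues related to the hypotheses

Theorem 1 has all the conclusions of the theorem of Liang and Li, whose word "maximizer" is a misprint for "minimizer". As usual, we read their condition on the density of $Z$ as referring to a compact interval. Their printed statement needs the following clarifications, and we claim nothing for it without them. None of this subsection is used in the proof.

*Moments.* Their proof applies the central limit theorem to the score, and (a) records the second moments that this requires. Since $\Gamma=E\psi_{(1)}^{\otimes2}$, the assumption on $\psi_{(1)}$ is already needed to state the result. It suffices for $E\|\psi\|^2<\infty$ that $E\|U\|^4$ and $E\|\widetilde X\|^2$ be finite and $E(|\varepsilon|^3|X,Z)$ be bounded.

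*Smoothness and curvature of the penalty.* Condition (f) justifies the Taylor expansion of the penalty in their proof. That proof also treats the term involving $b_n$ as negligible, as it is under the assumption $b_n\to0$ of Fan and Li (2001). Some curvature condition is necessary. Take $d=s=1$, $\beta_0=1$ and $p(t)=Mte^{-t}$ with $M>e\,\Omega$. Then $a_n=0$, but with probability tending to one $\mathcal L_P$ is strictly concave on a fixed neighborhood of $\beta_0$.

*Nonsingularity.* Part (B) needs only the active block, but part (A) needs more. Take $U=0$, $X=(T,2T)^{\mathrm T}$ and $\boldsymbol\beta_0=(1,0)^{\mathrm T}$, with a common bandwidth and a common $L_1$ penalty. Wherever $\beta_1>0$, a small move in the direction $(-2,1)^{\mathrm T}$ preserves the sum of squares and lowers the penalty. Hence there is no local minimizer near $\boldsymbol\beta_0$.

*Root $n$ consistency.* Their part (B) presupposes that the estimator in (A) is root $n$ consistent, which is what $a_n=O(n^{-1/2})$ expresses. When $b_n$ is bounded this condition is necessary, because stationarity at a root $n$ consistent point gives $\mathbf b=O_p(n^{-1/2})$ by (A.4) and (A.5).

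*Which minimizer.* Condition (4) is theirs, and (B) uses it exactly as written. It does not force every root $n$ consistent local minimizer to be sparse. Take $d=2$, $s=1$, $U=0$, $\Omega$ positive definite and independent standard normal $\varepsilon$. Let $p'_\lambda(t)=\lambda(1-t/\lambda^4)_+$ with $\lambda=n^{-1/4}$, so that (4) holds and the penalty is constant beyond $1/n$. By (A.4), both coordinates of the unpenalized estimator exceed $1/n$ in absolute value with probability tending to one. It is then a root $n$ consistent local minimizer that is not sparse. Part (C) gives the statement for all such minimizers under the uniform version (5).

## 3 Discussion

The proof uses three probabilistic limit tools: Hoeffding's inequality, the law of large numbers and the central limit theorem. Hoeffding's inequality is applied only to bounded functions of the design, so the responses are never truncated and no supremum over $z$ is taken. For the same reason, several original assumptions can be dropped. These are the joint density of $(Y,Z)$, the smoothness of the density of $Z$, and the conditional third moment of $\varepsilon$.

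The smoother enters only through the conclusion of Lemma 1. The proof therefore covers any linear smoother satisfying (A.1) and (A.2) with $\kappa=o(n^{1/4})$. Like the original theorem, it does not address tuning parameters chosen from the data or a growing number of covariates.

## Appendix

The regularity conditions are as follows.

(a) $E(\varepsilon|X,Z)=0$, and $X$, $Y$ and $\psi$ have finite second moments.

(b) The bandwidths, which may differ among the $d+1$ regressions, are nonrandom and of exact order $n^{-1/5}$.

(c) $K$ is a bounded symmetric density that vanishes outside some interval $[-L,L]$.

(d) $Z$ takes values in a compact interval $\mathcal Z$, on which its density $f_Z$ is bounded away from zero.

(e) $m_w$ and $m_y$ have bounded second derivatives on $\mathcal Z$.

(f) Each $p_{\lambda_j}$ is nonnegative, vanishes at zero and is differentiable on $(0,\infty)$. There are numbers $\rho_n\to0$ with $(n^{-1/2}+a_n)/\rho_n\to0$ such that, for $j\le s$,
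$$\sup_{|t|\le\rho_n}\big|p''_{\lambda_j}(|\beta_{j0}|+t)-p''_{\lambda_j}(|\beta_{j0}|)\big|\to0 .$$

We use Hoeffding's (1963) inequality in this form: if $T_1,\ldots,T_N$ are independent and $|T_j|\le B$, then

$$P\Big\{\Big|\sum_j(T_j-ET_j)\Big|\ge x\Big\}\le2\exp\{-x^2/(2NB^2)\}.$$

Below, $c$, $c'$ and $C$ are positive constants, $n$ is large, and $\mathbf Z=(Z_1,\ldots,Z_n)$.

**Lemma 1** *Let $V$ be a coordinate of $(W,Y)$, with regression function $m$ and local linear estimate $\widehat m$, and put $\xi_i=\widetilde V_i$. There are constants $\kappa=O(n^{1/5})$ and functions $S_{ij}$, $r_i$ of $\mathbf Z$ with*

$$
|S_{ij}|\le\kappa/n,\qquad |r_i|\le\kappa/\sqrt n, \tag{A.1}
$$

*such that, with probability tending to one, for all $i$,*

$$
\widehat m(Z_i)-m(Z_i)=\delta_i:=r_i+\sum_jS_{ij}\xi_j. \tag{A.2}
$$

**Proof.** Let $h$ be the bandwidth, $v(t)=(1,t)^{\mathrm T}$ and $\mathbf e=(1,0)^{\mathrm T}$. Write $K_{ij}$ and $v_{ij}$ for the values of $K$ and $v$ at $(Z_j-Z_i)/h$. By the definition of the local linear estimate, whenever $M_i$ below is invertible,

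$$
\widehat m(Z_i)=\sum_jS_{ij}V_j,\qquad S_{ij}=K_{ij}\,\mathbf e^{\mathrm T}M_i^{-1}v_{ij},\qquad M_i=\sum_jK_{ij}v_{ij}^{\otimes2}.
$$

Given $Z_i=z$, the terms of $M_i$ with $j\ne i$ are independent and bounded, with mean

$$
h\int K(t)v(t)^{\otimes2}f_Z(z+ht)\,dt\succeq3chI .
$$

Indeed, $\mathcal Z$ contains $[z,z+Lh]$ or $[z-Lh,z]$. Moreover, the integral of $Kv^{\otimes2}$ over either half-line is positive definite, because $K$ has mass $1/2$ there.

Apply Hoeffding's inequality with $x=cnh/2$ to the three distinct entries of the sum of these terms, for each $i$. Outside an event of probability at most $6n\exp(-c'nh^2)\to0$, each such sum is within $cnh$ of its conditional mean in spectral norm. The term $j=i$ is positive semidefinite. Hence the event

$$
\mathcal E=\{M_i\succeq cnhI\text{ for all }i\},
$$

which depends only on $\mathbf Z$, has probability tending to one.

On $\mathcal E$ we have $|S_{ij}|\le C/(nh)$. Since $\sum_jS_{ij}v_{ij}=\mathbf e$, the weights reproduce linear functions, and so (A.2) holds with

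$$
r_i=\sum_jS_{ij}\Delta_{ij},\qquad \Delta_{ij}=m(Z_j)-m(Z_i)-m'(Z_i)(Z_j-Z_i).
$$

By (e), $|\Delta_{ij}|\le Ch^2$ when $K_{ij}\ne0$. The Cauchy–Schwarz inequality with weights $K_{ij}$ gives

$$
r_i^2\le\mathbf e^{\mathrm T}M_i^{-1}\mathbf e\sum_jK_{ij}\Delta_{ij}^2\le C(nh)^{-1}nh^4=Ch^3 .
$$

By (b), these are the bounds (A.1). Off $\mathcal E$, redefine $S_{ij}=r_i=0$. ∎

**Lemma 2** *Every entry of $n^{-1}\sum_i\widehat W_i^{\otimes2}$ and of $n^{-1}\sum_i\widehat W_i\widehat Y_i$ changes by $O_p(n^{-3/5})$ when $\widehat W_i,\widehat Y_i$ are replaced by $\widetilde W_i,\widetilde Y_i$.*

**Proof.** Let $\xi_i,\eta_i$ be two coordinates of $(\widetilde W_i,\widetilde Y_i)$, possibly the same. Let $\delta_i,\gamma_i$ be the corresponding quantities in (A.2). Given $\mathbf Z$, the pairs $(\xi_i,\eta_i)$ are independent with mean zero. The terms in (A.2) are therefore orthogonal, and (A.1) gives

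$$
E\sum_i\delta_i^2\le\kappa^2(1+E\xi_1^2).
$$

Next write

$$
\sum_i\eta_i\delta_i=\sum_ir_i\eta_i+\sum_{i<j}S_{ij}\eta_i\xi_j+\sum_{i>j}S_{ij}\eta_i\xi_j+\sum_iS_{ii}\eta_i\xi_i .
$$

Within each of the first three sums the terms are orthogonal, because in a product of two different terms some index occurs exactly once. By (A.1), the first sum has second moment at most $\kappa^2E\eta_1^2$. The next two each have second moment at most $\kappa^2E\eta_1^2E\xi_1^2$. The last has mean absolute value at most $\kappa E|\eta_1\xi_1|$.

Thus $\sum_i\delta_i^2=O_p(\kappa^2)$ and $\sum_i\eta_i\delta_i=O_p(\kappa)$, and likewise with the two coordinates interchanged. By the Cauchy–Schwarz inequality, $\sum_i\delta_i\gamma_i=O_p(\kappa^2)$. The last three sums in (1) are therefore $O_p(n^{2/5})$. ∎

### A.1 Proof of Theorem 1

Expanding the square in (3) gives the identity

$$
Q(\mathbf u):=\frac{\mathcal L_P(\boldsymbol\beta_0+\mathbf u)-\mathcal L_P(\boldsymbol\beta_0)}{n}=\frac12\mathbf u^{\mathrm T}H\mathbf u-\mathbf g^{\mathrm T}\mathbf u+R(\mathbf u_1)+\sum_{j>s}p_{\lambda_j}(|u_j|), \tag{A.3}
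$$

where $R(\mathbf u_1)=\sum_{j\le s}\{p_{\lambda_j}(|\beta_{j0}+u_j|)-p_{\lambda_j}(|\beta_{j0}|)\}$ and

$$
H=\frac1n\sum_i\widehat W_i^{\otimes2}-\Sigma_{uu},\qquad \mathbf g=\frac1n\sum_i\widehat W_i(\widehat Y_i-\widehat W_i^{\mathrm T}\boldsymbol\beta_0)+\Sigma_{uu}\boldsymbol\beta_0 .
$$

The model gives $\widetilde W=\widetilde X+U$ and $\widetilde Y-\widetilde W^{\mathrm T}\boldsymbol\beta_0=\varepsilon-U^{\mathrm T}\boldsymbol\beta_0$. It follows that $E\widetilde W^{\otimes2}=\Omega+\Sigma_{uu}$ and $E\psi=0$. By Lemma 2, the law of large numbers and the central limit theorem,

$$
H=\Omega+o_p(1),\qquad \sqrt n\,\mathbf g=n^{-1/2}\sum_i\psi_i+o_p(1)\xrightarrow{D}N(0,E\psi^{\otimes2}). \tag{A.4}
$$

By (f) and Taylor's theorem, uniformly for $\|\mathbf u_1\|\le\rho_n$,

$$
R(\mathbf u_1)=\mathbf b^{\mathrm T}\mathbf u_1+\tfrac12\mathbf u_1^{\mathrm T}\Sigma_\lambda\mathbf u_1+o(\|\mathbf u_1\|^2),\qquad \nabla R(\mathbf u_1)=\mathbf b+\Sigma_\lambda\mathbf u_1+o(\|\mathbf u_1\|). \tag{A.5}
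$$

*Convergence rate.* The last sum in (A.3) is nonnegative and $\Omega_\lambda$ is uniformly positive definite. So, with probability tending to one,

$$
Q(\mathbf u)\ge c\|\mathbf u\|^2-(\|\mathbf g\|+\|\mathbf b\|)\|\mathbf u\|\qquad\text{for all }\|\mathbf u\|\le\rho_n .
$$

By (f), $Q$ is lower semicontinuous, so it has a minimizer $\widehat{\mathbf u}$ on this ball. Since $Q(\widehat{\mathbf u})\le Q(\mathbf 0)=0$,

$$
\|\widehat{\mathbf u}\|\le(\|\mathbf g\|+\|\mathbf b\|)/c=O_p(n^{-1/2}+a_n)=o_p(\rho_n).
$$

Hence $\widehat{\mathbf u}$ is an interior point with probability tending to one, and $\widehat{\boldsymbol\beta}=\boldsymbol\beta_0+\widehat{\mathbf u}$ proves (A).

*Sparsity.* Under the conditions of (B), apply the same argument on the subspace $\mathbf u_2=\mathbf 0$, where only the block $\Sigma_{X|Z}+\Sigma_\lambda$ of $\Omega_\lambda$ enters. It gives a point $\widehat{\mathbf u}=(\widehat{\mathbf u}_1,\mathbf 0)=O_p(n^{-1/2})$ that minimizes $Q$ locally on this subspace. We show that it does so in $\mathbb R^d$.

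By (4) and the mean value theorem, there is a constant $c>0$ such that $p_{\lambda_j}(t)\ge c\lambda_jt$ for all $j>s$ and all $t$ in some interval $[0,\tau_n]$, with $\tau_n>0$. Put $\bar{\mathbf u}=(\mathbf u_1,\mathbf u_2/2)$. For $\|\mathbf u_2\|\le\tau_n$, (A.3) gives

$$
Q(\mathbf u)-Q(\mathbf u_1,\mathbf 0)=\sum_{j>s}\{p_{\lambda_j}(|u_j|)+u_j(H\bar{\mathbf u}-\mathbf g)_j\}\ge\sum_{j>s}(c\lambda_j-\|H\bar{\mathbf u}-\mathbf g\|)|u_j| .
$$

Now $\|H\widehat{\mathbf u}-\mathbf g\|=O_p(n^{-1/2})$ and $n^{1/2}\lambda_j\to\infty$. With probability tending to one, the coefficients on the right are thus positive at $\mathbf u=\widehat{\mathbf u}$, and by continuity near it. Therefore $Q(\mathbf u)\ge Q(\mathbf u_1,\mathbf 0)\ge Q(\widehat{\mathbf u})$ near $\widehat{\mathbf u}$, which proves (i).

*Asymptotic normality.* Let $\widehat{\mathbf u}=O_p(n^{-1/2})$ be any local minimizer of $Q$ satisfying (i). With probability tending to one, $\widehat{\mathbf u}_2=\mathbf 0$ and the gradient of $Q$ in $\mathbf u_1$ vanishes at $\widehat{\mathbf u}$. By (A.4) and (A.5), this yields

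$$
\sqrt n\{(\Sigma_{X|Z}+\Sigma_\lambda)\widehat{\mathbf u}_1+\mathbf b\}=\sqrt n\,\mathbf g_1+o_p(1)\xrightarrow{D}N(0,E\psi_{(1)}^{\otimes2}).
$$

To identify the covariance, write $\psi_{(1)}=A-B$ with

$$
A=\widetilde X_{(1)}(\varepsilon-U_{(1)}^{\mathrm T}\boldsymbol\beta_{10})+\varepsilon U_{(1)},\qquad B=(U_{(1)}^{\otimes2}-\Sigma_{uu1})\boldsymbol\beta_{10}.
$$

Since $E(A|U)=0$, we have $B=-E(\psi_{(1)}|U)$. Thus $A$ and $B$ are square integrable and orthogonal, and $E\psi_{(1)}^{\otimes2}=E(A+B)^{\otimes2}=\Gamma$. This proves (ii).

*All consistent minimizers.* Let $\widehat{\mathbf u}=O_p(n^{-1/2})$ be any local minimizer, and let $j>s$. If $\widehat u_j\ne0$, stationarity in $u_j$ gives

$$
p'_{\lambda_j}(|\widehat u_j|)\le\|H\widehat{\mathbf u}-\mathbf g\|=O_p(n^{-1/2}).
$$

If also $|\widehat u_j|\le Cn^{-1/2}$, then by (5) the left side is at least a positive constant times $\lambda_j$. Because $n^{1/2}\lambda_j\to\infty$, we get $P(0<|\widehat u_j|\le Cn^{-1/2})\to0$ for every $C$. Letting $C\to\infty$ proves (i), and the preceding paragraph gives (ii). ∎

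## References

Cattaneo, M. D., Jansson, M., and Newey, W. K. (2018), "Alternative Asymptotics and the Partially Linear Model with Many Regressors," *Econometric Theory*, 34, 277–301.

Chen, Q., Syrgkanis, V., and Austern, M. (2022), "Debiased Machine Learning without Sample-Splitting for Stable Estimators," arXiv:2206.01825.

Fan, J. and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Fan, J. and Lv, J. (2011), "Nonconcave Penalized Likelihood with NP-Dimensionality," *IEEE Transactions on Information Theory*, 57, 5467–5484.

Fuller, W. A. (1987), *Measurement Error Models*, New York: John Wiley.

Hamilton, S. A. and Truong, Y. K. (1997), "Local Linear Estimation in Partly Linear Models," *Journal of Multivariate Analysis*, 60, 1–19.

Hoeffding, W. (1963), "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

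Li, J., Jia, W., and Song, W. (2026), "Corrected Profiled Forward Feature Screening for Ultrahigh Dimensional Partially Linear Models with Measurement Error," arXiv:2612.46830.

Liang, H., Härdle, W., and Carroll, R. J. (1999), "Estimation in a Semiparametric Partially Linear Errors-in-Variables Model," *The Annals of Statistics*, 27, 1519–1535.

Liang, H. and Li, R. (n.d.), "Variable Selection and Empirical Likelihood based Inference for Measurement Error Data," manuscript.

Liang, H. and Li, R. (2009), "Variable Selection for Partially Linear Models with Measurement Errors," *Journal of the American Statistical Association*, 104, 234–248.

Mack, Y. and Silverman, B. (1982), "Weak and Strong Uniform Consistency of Kernel Regression Estimates," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 61, 405–415.

Newey, W. K. (1994), "The Asymptotic Variance of Semiparametric Estimators," *Econometrica*, 62, 1349–1382.

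Speckman, P. (1988), "Kernel Smoothing in Partial Linear Models," *Journal of the Royal Statistical Society, Series B*, 50, 413–436.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
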